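# How many epochs can be averaged? Minimax estimation of the memory parameter from the averaged periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian series of length $N$ is cut into $g$ epochs of length $n$, and only the average of the $g$ periodograms is kept. We determine the minimax rate at which the memory parameter $d$ can be recovered from this summary, for every number of epochs and every degree of local smoothness. The rate depends on $d$ and is worst just next to short memory. For smoothness two, the full-sample rate $N^{-2/5}$ survives up to $N^{4/5}$ epochs if $d$ is bounded away from zero, but only up to about $N^{3/5}$ epochs otherwise. The loss is polynomial and no estimator avoids it. Tapering the epochs before averaging removes it.

## 1. Introduction

Consider a stationary Gaussian process $\{X_t\}$ with arbitrary mean and spectral density
$$
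f(\omega)=\sigma^2|\omega|^{-2d}\{1+u(\omega)\},\qquad |u(\omega)|\le\mu|\omega|^\beta,\qquad \omega\in[-\pi,\pi], \tag{1}
$$
where $\sigma>0$ and $|d|<1/2$. For fixed $\beta,\mu>0$, let $\mathcal F(d)$ be the set of these densities. Classes of this type are the usual benchmark for semiparametric estimation of $d$. Giraitis, Robinson and Samarov (1997) showed that the best rate from $N$ observations is $N^{-\beta/(2\beta+1)}$. See Soulier (2009) for extensions and Faÿ et al. (2008) for a survey.

For very long records, Reisen, Moulines, Soulier and Franco (2007; see also 2010) proposed to split the $N=gn$ observations into $g$ epochs and to run a log-regression on the averaged periodogram. For fixed $g$, they proved a central limit theorem and found that the optimal asymptotic mean-square error decreases with $g$. The averaged periodogram takes only $n/2$ numbers to store, so a large $g$ is attractive on both counts. This leads to a question about the summary itself. Once the data have been replaced by their averaged periodogram, how well can any method estimate $d$?

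We answer this question up to constant factors. One expects two limitations, the full-sample rate and the resolution $n^{-\beta}$ of one epoch. We show that there is a third, which can dominate both. It arises because dependence at lags close to $n$ shifts all the expected periodogram ordinates by a common amount, and near $d=0$ such a shift is almost indistinguishable from a change of $d$.

Existing lower bounds compare the laws of the whole sample, so they cannot detect what averaging destroys. Our main tool is a total variation inequality for averaged quadratic statistics of dependent Gaussian vectors. It holds for all $n$ and $g$.

Section 2 gives this inequality and the covariance bounds needed to apply it. Section 3 contains the minimax results and the estimators. The proofs occupy Sections 4 to 7.

**Notations.** We write $p_d(\omega)\triangleq|\omega|^{-2d}$, $a\wedge b\triangleq\min(a,b)$ and $a\vee b\triangleq\max(a,b)$. Functions of the frequency are extended $2\pi$-periodically. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$, and TV is the total variation distance. We fix $\Delta\in(0,1/2)$ and put $\Delta'\triangleq(\Delta+1/2)/2$. Unless stated otherwise, $c,C,n_0$ are positive constants depending only on $\beta,\mu,\Delta$. The relation $a\asymp b$ means $cb\le a\le Cb$.

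## 2. Some properties of the Fourier transforms over many epochs

Let $\omega_k=2\pi k/n$ and $\mathcal N\triangleq\{k\ne0:-n/2<k\le n/2\}$. For $0\le\ell<g$ and $j,k\in\mathcal N$, set
$$
d_{\ell,n}(\omega_k)\triangleq(2\pi n)^{-1/2}\sum_{t=1}^nX_{t+\ell n}e^{it\omega_k},\qquad
\bar J_{jk}\triangleq\frac1g\sum_{\ell=0}^{g-1}d_{\ell,n}(\omega_j)\overline{d_{\ell,n}(\omega_k)}.
$$
The averaged periodogram is the vector $\bar I$ with entries $\bar I_k=\bar J_{kk}$, $1\le k\le n/2$. The matrix $\bar J$ serves as a point of comparison. It determines the average of any quadratic form of the mean-corrected epochs, including every tapered, multitaper or zero-padded periodogram of them.

We have $\mathbb E\bar I_k=M_kf$, where
$$
M_kh\triangleq\int_{-\pi}^\pi h(\omega)F_n(\omega-\omega_k)\,d\omega,\qquad F_n(\omega)\triangleq\frac{\sin^2(n\omega/2)}{2\pi n\sin^2(\omega/2)}.
$$
The Fejér kernel $F_n$ has mass one and satisfies
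$$
F_n(\omega-\omega_k)\le Cn\bigl(1+n\bigl||\omega|-|\omega_k|\bigr|\bigr)^{-2}. \tag{2}
$$

Let $\Sigma_d(f)$ be the covariance matrix of the $g(n-1)$ variables $Z_{\ell k}\triangleq|\omega_k|^d d_{\ell,n}(\omega_k)$ when the spectral density is $f$. The map $\Sigma_d$ is order preserving and extends linearly to real even integrable functions.

For $0<\theta\le1$, let $R_\theta$ be the diagonal matrix that multiplies $Z_{\ell k}$ by $(-1)^\ell$ when $|\omega_k|\ge\theta$ and leaves the other coordinates alone. Applying $R_\theta$ does not change $\bar I$.

**Theorem 1.** *Let $|d|\le\Delta$, $n\ge2$ and $g\ge1$. With constants depending only on $\Delta$,*
$$
c\,\mathrm{Id}\le\Sigma_d(p_d)\le C\,\mathrm{Id}, \tag{3}
$$
$$
\|\Sigma_d(h)\|_2^2\le CN\int_{-\pi}^\pi(h/p_d)^2, \tag{4}
$$
$$
\|R_\theta\Sigma_d(p_d)R_\theta-\Sigma_d(p_d)\|_2^2\le Cg\,d^2\log(\pi/\theta). \tag{5}
$$
*If $h(\omega)=\phi(\omega)\cos n\omega$, where $\phi$ is even, $A$-Lipschitz and zero on $[-\theta,\theta]$, then*
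$$
\|R_\theta\Sigma_d(h)R_\theta+\Sigma_d(h)\|_2^2\le CgA^2. \tag{6}
$$

*Proof.* See Section 4. ∎

Thus $R_\theta$ nearly preserves a power law and nearly reverses the sign of a ripple of period $2\pi/n$. The next result shows that an averaged periodogram carries no more information than its mean together with a fraction $1/g$ of the data, up to a constant factor.

**Theorem 2.** *Let $Z=(Z_k)$ be a finite family of real random matrices, where $Z_k$ has $a$ rows and $\nu_k\in[g,2g]$ columns. Suppose that under $\mathbb P_i$, $i=0,1$, the entries of $Z$ are jointly centred Gaussian, with a covariance matrix $\Sigma_i$ whose eigenvalues lie in $[1/\kappa,\kappa]$. Let $\mathbb P_i^T$ be the law of $T=(T_k)=(Z_kZ_k^\top)$. Then, with $C$ depending only on $\kappa$,*
$$
\mathrm{TV}^2(\mathbb P_0^T,\mathbb P_1^T)\le C\|\Sigma_1-\Sigma_0\|_2^2, \tag{7}
$$
$$
\mathrm{TV}^2(\mathbb P_0^T,\mathbb P_1^T)\le \frac Cg\Bigl\{\sum_k\|\mathbb E_1T_k-\mathbb E_0T_k\|_2^2+a\,\|\Sigma_1-\Sigma_0\|_2^2\Bigr\}. \tag{8}
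$$

*Proof.* See Section 5. ∎

Inequality (7) is the familiar bound for the complete data. The new point is (8).

To apply the theorem, replace each conjugate pair $(Z_{\ell k},Z_{\ell,-k})$ by $\sqrt2(\operatorname{Re}Z_{\ell k},\operatorname{Im}Z_{\ell k})$. This change of coordinates is unitary and commutes with $R_\theta$, and we make it without further mention. Then $\bar J$ corresponds to a single block with $a=n-1$. The vector $\bar I$ corresponds to one block per frequency, with $a=1$ and $T_k=\nu_k\omega_k^{2d}\bar I_k$. Here $\nu_k=2g$, except that $\nu_{n/2}=g$.

## 3. Estimation of the memory parameter based on averaged periodograms

Define
$$
\lambda\triangleq N^{-1/(2\beta+1)}\vee n^{-1},\qquad r\triangleq\lambda^\beta=N^{-\beta/(2\beta+1)}\vee n^{-\beta},
$$
and, with the convention $r/0=\infty$,
$$
\rho(d)\triangleq r+\min\Bigl\{b(d),\frac r{|d|}\Bigr\},\qquad
b(d)\triangleq\begin{cases}0,&\beta<1,\\ \lambda^{2d}/n,&\beta=1,\\ |d|\,\lambda^{2d}/n,&\beta>1.\end{cases}
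$$
Since $\lambda\le n^{-1/(2\beta+1)}$ and $b(d)\le\lambda^{1-2\Delta}$, the quantity $\rho(d)$ tends to zero like a power of $n$, or faster, uniformly in $g$ and $|d|\le\Delta$.

**Theorem 3.** *Let $\beta>0$, $n\ge n_0$ and $g\ge1$.*

*(a) There is an estimator $\tilde d$, based on $\bar I$ alone, such that $\mathbb E_f(\tilde d-d)^2\le C\rho(d)^2$ for all $|d|\le\Delta$ and $f\in\mathcal F(d)$.*

*(b) Whenever $|d|\le\Delta$ and $|d'-d|\le c\rho(d)$, there are $f_0\in\mathcal F(d)$ and $f_1\in\mathcal F(d')$ under which the laws of $\bar I$ are within total variation distance $1/2$.*

The second term of $\rho$ is due to the rectangular window. To see this, put $\tau\triangleq\lceil\beta/2\rceil$ and apply the taper of Hurvich and Chen (2000) to each epoch:
$$
\bar I^\tau_k\triangleq\binom{2\tau}{\tau}^{-1}\frac1g\sum_{\ell=0}^{g-1}\Bigl|\sum_{j=0}^\tau(-1)^j\binom\tau j d_{\ell,n}(\omega_{k+j})\Bigr|^2,\qquad 1\le k\le n/2-\tau.
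$$

**Theorem 4.** *Let $\beta>0$, $n\ge n_0$ and $g\ge1$.*

*(a) There is an estimator $\check d$, based on $\bar I^\tau$ alone, such that $\mathbb E_f(\check d-d)^2\le Cr^2$ for all $|d|\le\Delta$ and $f\in\mathcal F(d)$.*

*(b) If $\beta\ge1/2$, Theorem 3(b) holds with $\bar J$ in place of $\bar I$ and $r$ in place of $\rho(d)$.*

*Proof of Theorems 3 and 4.* See Section 6 for parts (a) and Section 7 for parts (b). ∎

For a statistic $T$ and a closed interval $\mathcal D\subset[-\Delta,\Delta]$ of positive length, define the minimax risk
$$
\mathcal R(T)\triangleq\inf_{\hat d=\hat d(T)}\ \sup_{d\in\mathcal D}\ \sup_{f\in\mathcal F(d)}\{\mathbb E_f(\hat d-d)^2\}^{1/2}.
$$

**Corollary 5.** *For large $n$, uniformly in $g$ and with constants that may depend on $\mathcal D$,*
$$
\mathcal R(\bar I)\asymp\sup_{d\in\mathcal D}\rho(d),\qquad\text{and, if }\beta\ge1/2,\quad\mathcal R(\bar J)\asymp\mathcal R(\bar I^\tau)\asymp r.
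$$
*In particular, $\mathcal R(\bar I)\asymp r$ if $\beta<1$ or $0\notin\mathcal D$. If $\beta>1$ and $0\in\mathcal D$, then for any fixed $\epsilon>0$,*
$$
\mathcal R(\bar I)\asymp\begin{cases}\sqrt{r/n}&\text{when } nr\le(\log n)^{-2},\\ r&\text{when } nr\ge n^\epsilon.\end{cases}
$$

*Proof.* The first display follows from the theorems by the two-point argument. The cases $\beta<1$ and $0\notin\mathcal D$ are then immediate.

Let $\beta>1$. If $|d|\le1/\log n$, then $\lambda^{2d}\asymp1$, so $\min\{b(d),r/|d|\}\le C\sqrt{r/n}$. For larger $|d|$ this minimum is at most $r\log n$. When $nr\le(\log n)^{-2}$, both bounds are $O(\sqrt{r/n})$, and this order is attained at $d=\pm\sqrt{nr}$. When $nr\ge n^\epsilon$, we have $b(d)\le r$ for $|d|\le\epsilon/2$, and $r/|d|\le2r/\epsilon$ elsewhere. ∎

The following table gives the minimax rates for $\beta=2$ and $n\asymp N^x$.

| Statistic | $0<x\le1/5$ | $1/5\le x<2/5$ | $2/5<x\le1$ |
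|---|---|---|---|
| $\bar J$ or $\bar I^\tau$ | $n^{-2}$ | $N^{-2/5}$ | $N^{-2/5}$ |
| $\bar I$, with $0\notin\mathcal D$ | $n^{-2}$ | $N^{-2/5}$ | $N^{-2/5}$ |
| $\bar I$, with $0\in\mathcal D$ | $n^{-3/2}$ | $N^{-1/5}n^{-1/2}$ | $N^{-2/5}$ |

The last row applies even if $d$ is known to be nonnegative. In long-memory estimation, tapers are usually introduced to handle trends, nonstationarity or overdifferencing (Faÿ et al., 2008). Here a taper improves the best attainable rate at the centre of the stationary and invertible range.

We now describe the estimators. Let $m\triangleq\lceil m_0n\lambda\rceil$, where the constant $m_0$ is fixed in Lemma 6, and let
$$
Q(z)=\sum_{j=0}^{\tau-1}Q_jz^j\triangleq\prod_{i=1}^{\tau-1}\frac{4^i-z}{4^i-1}.
$$
Thus $Q=1$ when $\beta\le2$. For a sequence $v=(v_k)$ and $i=0,1,2$, put
$$
\mathcal A_iv\triangleq\frac1m\sum_{k=m+1}^{2m}\sum_{j=0}^{\tau-1}Q_j\,v_{2^{i+j}k},\qquad
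A_i\triangleq\mathcal A_i\bar I,\qquad G_i(z)\triangleq\omega_m^{2z}\mathcal A_i\bigl((M_kp_z)_k\bigr).
$$
Set $P_1\triangleq G_1/G_0$ and $P_2\triangleq(G_2-G_1)/(G_1-G_0)$, the latter extended by continuity at zero. We form two preliminary estimators with values in $[-\Delta',\Delta']$:

- $\hat d_1$ is the point where $P_1$ is closest to $A_1/A_0$;
- $\hat d_2$ is the point where $P_2$ is closest to $(A_2-A_1)/(A_1-A_0)$.

The second ignores a common shift of the ordinates, but it is unstable near $d=0$. Let $d_0\triangleq|\beta-1|/4$ if $\beta\ne1$ and $d_0\triangleq1/4$ if $\beta=1$. Define
$$
\tilde d\triangleq\begin{cases}\hat d_1&\text{if }|\hat d_1|\le d_0/2\text{ and }|\hat d_1|\,b(\hat d_1)\le r,\\ \hat d_2&\text{otherwise.}\end{cases}
$$
The estimator $\check d$ is $\hat d_1$ computed from $\bar I^\tau$, with $M_kp_z$ replaced by the expectation of $\bar I_k^\tau$ under $p_z$.

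These constructions combine known ideas. Ratios of periodogram sums over frequency bands go back to Robinson (1994). The difference between $M_kp_d$ and $p_d(\omega_k)$ was studied by Hurvich and Beltrão (1993), and fitting the exact expected periodogram is the principle of Sykulski et al. (2019). An additive constant appears as a nuisance parameter in the signal-plus-noise model of Hurvich, Moulines and Soulier (2005). The filter $Q$ is Richardson extrapolation.

The results assume Gaussian data and known $\beta$. The least favourable densities for the second term of $\rho$ oscillate on the scale $1/n$ away from the origin. This is allowed by (1), but not by the uniform Lipschitz condition of Reisen et al. (2007), and we do not claim that term under their condition. We also leave open whether $r$ is optimal for $\bar J$ when $\beta<1/2$ and $n<N^{1/(2\beta+1)}$.

## 4. Proof of Theorem 1

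For $x\in(-\pi,\pi)\setminus\{0\}$ and $j\in\mathcal N\cup\{0\}$, let $y_j\in(-\pi,\pi]$ be $\omega_j+x/n$ modulo $2\pi$. For $k\in\mathcal N$, define
$$
U_{kj}\triangleq\frac1n\sum_{t=1}^ne^{it(\omega_k-y_j)},\qquad (V_d)_{kj}\triangleq|\omega_k|^dU_{kj}|y_j|^{-d}.
$$
The rows of $U$ are orthonormal, and $|U_{kj}|^2=(2\pi/n)F_n(y_j-\omega_k)$. Substituting $\omega=y_j$ in the spectral formula for the covariances shows that the $(\ell,\ell')$ block of $\Sigma_d(h)$ is
$$
\frac1{2\pi}\int_{-\pi}^\pi e^{-i(\ell-\ell')x}S_h(x)\,dx,\qquad S_h\triangleq V_d\operatorname{diag}\{(h/p_d)(y_j)\}V_d^*. \tag{9}
$$

We first show that $\|V_d\|\le C$, by the classical argument for the Hilbert transform with power weights. For $|j|\ne|k|$ we have $|U_{kj}|\le C|x|/\bigl||k|-|j|\bigr|$. Hence the column $j=0$ of $V_d$ has entries $O(|k|^{d-1})$, and its norm is bounded.

For $j\ne0$ we have $|y_j|\asymp|\omega_j|$, so it suffices to bound the matrix
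$$
|k/j|^dU_{kj}=U_{kj}+(|k/j|^d-1)U_{kj}.
$$
The first term has norm at most one. The entries of the second are at most $C(|j|\vee|k|)^{\Delta-1}(|j|\wedge|k|)^{-\Delta}$ in modulus. Since $\Delta<1/2$,
$$
\sum_{j\ge1}(j\vee k)^{\Delta-1}(j\wedge k)^{-\Delta}j^{-1/2}\le Ck^{-1/2}\qquad(k\ge1),
$$
and Schur's test gives the claim.

Next, $V_{-d}V_d^*=\mathrm{Id}$, so $\|V_d^*v\|\ge c\|v\|$ for every $v$. Therefore $c\,\mathrm{Id}\le S_{p_d}(x)\le C\,\mathrm{Id}$, which implies (3). By Parseval's identity,
$$
\|\Sigma_d(h)\|_2^2\le\frac g{2\pi}\int\|S_h\|_2^2\,dx\le Cg\int\sum_j(h/p_d)^2(y_j)\,dx=Cgn\int(h/p_d)^2.
$$
This is (4).

Now put $D_h\triangleq\operatorname{diag}\{(h/p_d)(\omega_k)\}$. Row $k$ of $S_h-D_h$ equals $wV_d^*$, where
$$
w_j=|\omega_k|^dU_{kj}\{h(y_j)-h(\omega_k)\}|y_j|^d.
$$
By (2), the squared norm of this row, averaged over $x$, is at most
$$
e_k(h)\triangleq\frac Cn\int_{-\pi}^\pi\frac{\{h(\omega)-h(\omega_k)\}^2}{(|\omega|-|\omega_k|)^2}\,|\omega\omega_k|^{2d}\,d\omega.
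$$
For $h=p_d$, we have $D_h=\mathrm{Id}$ and
$$
e_k(p_d)\le\frac C{|k|}\int_0^\infty\frac{(v^d-v^{-d})^2}{(v-1)^2}\,dv\le\frac{Cd^2}{|k|}.
$$
Write $E=\Sigma_d(p_d)-\mathrm{Id}$, and let $\Pi$ project onto the coordinates with $|\omega_k|\ge\theta$. Then
$$
\|R_\theta ER_\theta-E\|_2^2\le16\|\Pi E\|_2^2\le Cg\sum_{|\omega_k|\ge\theta}e_k(p_d),
$$
and (5) follows.

Finally, let $h=\phi\cos(n\,\cdot)$. Since $\cos ny_j=\cos x$, we have $S_h=\cos x\,S_\phi$. Let $B$ be the matrix obtained from (9) with $\cos x\,D_\phi$ in place of $S_h$. It links only adjacent epochs, at a common frequency with $|\omega_k|\ge\theta$. Hence $R_\theta BR_\theta=-B$. Moreover,
$$
\|\Sigma_d(h)-B\|_2^2\le g\sum_ke_k(\phi)\le CgA^2n^{-1}\sum_k|\omega_k|^{2d}\le CgA^2.
$$
This proves (6). ∎

## 5. Proof of Theorem 2

We use three standard facts. In the first two, $Z\sim N(0,\Sigma)$.

First, a quadratic form $Y=Z^\top AZ$ satisfies
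$$
\operatorname{Var}Y\le2\|\Sigma\|^2\|A\|_2^2,\qquad \mathbb E(Y-\mathbb EY)^4\le15(\operatorname{Var}Y)^2. \tag{10}
$$

Second, suppose the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Let $\Phi$ be smooth and compactly supported with $|\Phi|\le1$, and let $v$ be a weakly differentiable vector field. Then
$$
|\mathbb E\langle v(Z),\nabla\Phi(Z)\rangle|^2\le C\,\mathbb E\bigl(\|v(Z)\|_2^2+\|\nabla v(Z)\|_2^2\bigr). \tag{11}
$$
This is the $L^2$ bound for the Gaussian divergence (Nualart, 2006, Proposition 1.3.1), after a linear change of variables.

Third, let $G$ be an $a\times\nu$ standard Gaussian matrix with $\nu\ge a\ge2$. Then, for $t\ge1$,
$$
\mathbb P\Bigl(\|(GG^\top)^{-1}\|^{1/2}>\frac{e\sqrt\nu}{\nu-a+1}\,t\Bigr)\le t^{-(\nu-a+1)} \tag{12}
$$
(Halko, Martinsson and Tropp, 2011, Proposition A.3).

Let $\Phi=\varphi(T)$, with $\varphi$ smooth, compactly supported and bounded by one. It suffices to bound $|\mathbb E_1\Phi-\mathbb E_0\Phi|$ uniformly in $\varphi$. For $t\in[0,1]$, put
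$$
\Sigma_t=(1-t)\Sigma_0+t\Sigma_1,\qquad B=(\Sigma_1-\Sigma_0)\Sigma_t^{-1},\qquad Y=BZ,
$$
where $Z$ is regarded as one vector. Gaussian integration by parts gives
$$
\frac{d}{dt}\mathbb E_t\Phi=\tfrac12\mathbb E_t\operatorname{tr}\{(\Sigma_1-\Sigma_0)\nabla^2\Phi\}=\tfrac12\mathbb E_t\langle Y,\nabla\Phi\rangle. \tag{13}
$$
Applying (11) to $v=Y$ proves (7), and hence (8) when $g\le20a$.

Assume now that $g>20a$. We discard the part of $Y$ that does not move $T$. Split $Y$ into blocks $Y_k$ shaped like $Z_k$, and set
$$
u_k\triangleq Y_kZ_k^\top,\qquad v_k\triangleq u_kT_k^{-1}Z_k.
$$
Since $v_kZ_k^\top=Y_kZ_k^\top$, the derivatives of $T$ in the directions $v=(v_k)$ and $Y$ agree. We may therefore replace $Y$ by $v$ in (13).

Put $\varrho_k=\|T_k^{-1}\|$. Omitting the index $k$, the differential of $v_k$ is
$$
dv=du\,T^{-1}Z+uT^{-1}dZ\,(\mathrm{Id}-Z^\top T^{-1}Z)-uT^{-1}Z\,dZ^\top\,T^{-1}Z.
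$$
The linear maps $H\mapsto AHA'$ and $H\mapsto AH^\top A'$ have Frobenius norm $\|A\|_2\|A'\|_2$. Also $\|T_k^{-1}Z_k\|^2=\varrho_k$. It follows that
$$
\|v_k\|_2^2+\|\nabla v_k\|_2^2\le C\bigl\{(\varrho_k+g\varrho_k^2)\|u_k\|_2^2+\varrho_k\|\nabla u_k\|_2^2\bigr\}. \tag{14}
$$

To control $\varrho_k$, represent $Z_k$ in law as $\kappa^{-1/2}G+Z'$, with $G$ standard Gaussian and independent of $Z'$. Let $O$ be a function of $Z'$ with $\nu_k-a$ orthonormal columns such that $Z'O=0$. Then
$$
T_k\ge\kappa^{-1}(GO)(GO)^\top,
$$
and $GO$ is standard Gaussian. Since $\nu_k-2a\ge0.9g>18$, inequality (12) gives $\mathbb E_t\varrho_k^4\le Cg^{-4}$. For $a=1$, this is simply a negative moment bound for a chi-square variable.

Next, $\mathbb E_tu_k=\mathbb E_1T_k-\mathbb E_0T_k$, because $B\Sigma_t=\Sigma_1-\Sigma_0$. Let $B_{ki}$ consist of the rows of $B$ that produce row $i$ of $Y_k$. Each of the $a$ entries in row $i$ of $u_k$ is a quadratic form whose matrix has Frobenius norm $\|B_{ki}\|_2$. By (10) and Minkowski's inequality,
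$$
(\mathbb E_t\|u_k\|_2^4)^{1/2}+(\mathbb E_t\|\nabla u_k\|_2^4)^{1/2}\le C\Bigl\{\|\mathbb E_1T_k-\mathbb E_0T_k\|_2^2+a\sum_i\|B_{ki}\|_2^2\Bigr\}.
$$
Apply the Cauchy–Schwarz inequality in (14) and sum over $k$. This bounds $\mathbb E_t(\|v\|_2^2+\|\nabla v\|_2^2)$ by the right side of (8).

The field $v$ is smooth except where some $Z_k$ has deficient rank. That set is algebraic of codimension at least two, so almost every line parallel to a coordinate axis avoids it. Together with the moment bound, this shows that $v$ is weakly differentiable. Thus (11) applies, and integrating (13) gives (8). ∎

## 6. Proof of Theorems 3(a) and 4(a)

Two lemmas are needed. All frequencies used by the estimators lie in $[\omega_m,\Omega]$, where $\Omega\triangleq2^{\tau+2}\omega_m$.

**Lemma 6.** *There is a constant $m_0$ such that, whenever $m\ge m_0$ and $\Omega\le\pi/2$, the following bounds hold for $z\in[-\Delta',\Delta']$ and $i=1,2$:*
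$$
G_0(z)\ge c,\qquad|G_1(z)-G_0(z)|\ge c|z|,\qquad|P_i(z)|\le C,\qquad -C\le P_i'(z)\le-c.
$$
*Moreover, $P_1(0)=1$.*

*Proof.* The functions $G_i$ are analytic on the strip $|\operatorname{Re}z|<1/2$, and $G_i(0)=Q(1)=1$. By (2), uniformly on compact subsets of the strip,
$$
|\omega_k^{2z}M_kp_z-1|\le C\int_0^\infty\frac{k\,|v^{-2z}-1|}{(1+k|v-1|)^2}\,dv=O\Bigl(\frac{\log(1+k)}k\Bigr).
$$
Hence, as $m\to\infty$, locally uniformly in $z$ and uniformly in $n$,
$$
G_i(z)\to4^{-iz}G(z),\qquad G(z)\triangleq Q(4^{-z})\int_1^2v^{-2z}dv.
$$
The function $G$ is positive on $(-1/2,1/2)$.

The functions $\{G_{i+1}(z)-G_i(z)\}/z$ are also analytic. By the maximum principle, they converge locally uniformly to $4^{-iz}G(z)(4^{-z}-1)/z$, which has no zero in a neighbourhood of $[-\Delta',\Delta']$. So $P_1$ and $P_2$ converge to $4^{-z}$ on such a neighbourhood. Their derivatives converge by Cauchy's formula. ∎

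With this choice of $m_0$ we have $\omega_m\asymp\lambda$, and $\Omega\le\pi/2$ for $n\ge n_0$. The estimators are scale invariant, so we take $\sigma=1$. From now on, $s\triangleq\beta-2d$.

**Lemma 7.** *For $|d|\le\Delta$ and $f\in\mathcal F(d)$,*
$$
\omega_m^{2d}A_i=G_i(d)+\eta+\xi_i,\qquad i=0,1,2,
$$
*where $\xi\triangleq\max_i|\xi_i|$ satisfies $\mathbb E\xi^4\le Cr^4$. The number $\eta$ is nonrandom, does not depend on $i$, and satisfies*
$$
|\eta|\le Cn^{-1}\lambda^{2d}\int_\lambda^\pi\omega^{s-2}d\omega. \tag{15}
$$

*Proof.* The variable $\omega_m^{2d}A_i$ is a sum of $O(gm)$ terms $|Z_{\ell k}|^2$ with coefficients $O(1/(gm))$. By (3) and (10), its variance is at most
$$
\frac C{gm}\le\frac C{N\lambda}\le Cr^2,
$$
and its fourth central moment is $O(r^4)$.

For the mean, write $h=f-p_d$, so that $|h(\omega)|\le\mu|\omega|^s$. Let $\omega_k\in[\omega_m,\Omega]$. By (2), the range $|\omega|\le2\Omega$ contributes to $|M_kh|$ at most
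$$
C\lambda^s+Cn^{-1}\lambda^{-2}\int_0^{\omega_m/2}\omega^sd\omega\le C\lambda^s.
$$
The remaining range contributes $H(\omega_k)$, where
$$
H(y)\triangleq\frac1{2\pi n}\int_{2\Omega<|\omega|\le\pi}\frac{h(\omega)\sin^2(n\omega/2)}{\sin^2\{(\omega-y)/2\}}\,d\omega,\qquad|y|\le\Omega.
$$
This function is even. Since $s-1-2\tau\le2\Delta-1<0$, we have $|H^{(2\tau)}(y)|\le Cn^{-1}\lambda^{s-1-2\tau}$. By Taylor's formula, $H(\omega_k)$ is the sum of $H(0)$, a linear combination of $\omega_k^2,\dots,\omega_k^{2\tau-2}$, and a remainder $O(\lambda^s)$. The operators $\mathcal A_i$ preserve constants and annihilate these powers. The lemma follows with $\eta=\omega_m^{2d}H(0)$. ∎

*Proof of Theorem 3(a).* We record two consequences of (15). First, with $\gamma_1=(\beta/2)\wedge(1-2\Delta)$,
$$
|\eta|\le C\int_\lambda^\pi(\lambda/\omega)^{1+2d}\omega^{\beta-1}d\omega\le C\lambda^{\gamma_1}.
$$
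Second,
$$
|d\eta|\le C\{r+b(d)\}\qquad\text{for }|d|\le d_0. \tag{16}
$$
Indeed, the integral in (15) is then $O(1)$ if $\beta>1$ and $O(\lambda^{s-1})$ if $\beta<1$. If $\beta=1$, direct integration gives $|d\eta|\le C(1+\lambda^{2d})/n$, and $1/n\le r$.

The event $\xi>\sqrt r$ has probability $O(r^2)$, and the estimation error never exceeds one. So we may assume $\xi\le\sqrt r$. For $n\ge n_0$, Lemmas 6 and 7 give
$$
\Bigl|\frac{A_1}{A_0}-P_1(d)\Bigr|=\frac{|\eta\{1-P_1(d)\}+\xi_1-P_1(d)\xi_0|}{G_0(d)+\eta+\xi_0}\le C(|d\eta|+\xi).
$$
In the ratio defining $\hat d_2$, the term $\eta$ cancels. That ratio differs from $P_2(d)$ by $O(\xi/|d|)$ whenever $\xi/|d|$ is below a small constant. Hence
$$
|\hat d_1-d|\le C_1(|d\eta|+\xi),\qquad|\hat d_2-d|\le C_1\xi/|d|. \tag{17}
$$
The second bound is trivial when $\xi/|d|$ is not small.

For large $n$, the first bound gives $|\hat d_1-d|\le d_0/4$ and $\lambda^{2\hat d_1}\asymp\lambda^{2d}$. Put $B(z)=|z|b(z)$. If $|d|\le4C_1\sqrt r$, both $B(d)$ and $B(\hat d_1)$ are $o(r)$. Otherwise $\hat d_1/d\in[1/2,3/2]$, and so $B(\hat d_1)\asymp B(d)$. In either case we obtain the following.

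- If $\hat d_1$ is selected, then $|d|\le d_0$ and $B(d)\le Cr$. Thus $b(d)\le C\rho(d)$, and (16) and (17) bound the error by $C\{\rho(d)+\xi\}$.
- If $\hat d_2$ is selected, then $|d|\ge d_0/4$ or $B(d)\ge cr$. Thus $r/|d|\le C\rho(d)$, and (17) bounds the error by $C\rho(d)\xi/r$.

Since $\mathbb E\xi^2\le Cr^2$, the result follows. ∎

*Proof of Theorem 4(a).* We have $\mathbb E\bar I^\tau_k=\int fF^\tau_k$, where $F_k^\tau\ge0$ has mass one and
$$
F_k^\tau(\omega)\le Cn\bigl(1+n\bigl||\omega|-\omega_k\bigr|\bigr)^{-2\tau-2}.
$$
To see this, write $\sum_{t=1}^ne^{ity}=(1-e^{iny})\,e^{iy}/(1-e^{iy})$. The first factor is unchanged by the shift $y\mapsto y+2\pi/n$. The $\tau$th difference of the second is $O(n^{-\tau}|y|^{-\tau-1})$ for $4\pi\tau/n\le|y|\le\pi$. For smaller $|y|$, the bound $F_k^\tau\le Cn$ suffices.

The proofs of Lemma 6 and of the variance bound in Lemma 7 carry over, the quadratic form now being banded. In addition, $\int|\omega|^sF_k^\tau\le C\lambda^s$ for $\omega_k\in[\omega_m,\Omega]$, because $s-1-2\tau\le2\Delta-1$. Thus Lemma 7 holds with $\eta=0$, and the first bound in (17) completes the proof. ∎

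## 7. Proof of Theorems 3(b) and 4(b)

Put $L\triangleq\lceil\beta\rceil+3$. Fix a smooth even function $W:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. The first lemma makes a perturbation flat at the origin without changing its effect inside an epoch.

**Lemma 8.** *For every finite even signed measure $\zeta$ on the circle, there is a real even trigonometric polynomial $\mathcal E\zeta$ whose Fourier coefficients of order $|l|\le n$ are those of $\zeta$, and which satisfies*
$$
|\mathcal E\zeta(\omega)|\le Cn(1\wedge n|\omega|)^L\int\bigl(1+n\bigl||\omega|-|y|\bigr|\bigr)^{-L}|\zeta|(dy).
$$

*Proof.* Let $\psi(\omega)=(2\pi)^{-1}\sum_lW(l/n)e^{il\omega}$. Summation by parts gives $|\psi(\omega)|\le Cn(1+n|\omega|)^{-L}$ on $[-\pi,\pi]$. Let $\Theta(x)=c_L\sin^{2L}(2x)$, with $c_L$ chosen so that $\Theta$ has mean one. Put
$$
\mathcal E\zeta(\omega)\triangleq\Theta(n\omega)(\psi*\zeta)(\omega).
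$$
The nonconstant terms of $\Theta(n\omega)$ shift the coefficients of $\psi*\zeta$ by nonzero multiples of $4n$. They therefore contribute nothing at orders $|l|\le n$. The bound is immediate. ∎

The second lemma constructs a ripple that shifts all the expected ordinates by the same amount. Recall that $s=\beta-2d$, and define
$$
\Gamma(\omega)\triangleq(|\omega|\vee n^{-1})^s(1\wedge n|\omega|)^L.
$$

**Lemma 9.** *Let $|d|\le1/10$. Assume either that $\beta>1$, or that $\beta=1$ and $d\le-10/\log n$. Put $w_0=\theta=1$ in the first case, and $w_0=1/|d|$, $\theta=e^{-1/|d|}$ in the second. There are a number $w\ge cw_0$ and an even function $\varsigma=\phi\cos(n\,\cdot)+q_1$ such that*
$$
M_k\varsigma=w/n\qquad(k\in\mathcal N).
$$
*Here $\phi$ is even, $C$-Lipschitz and zero on $[-\theta,\theta]$, and $|\phi|\le C\Gamma$, $|q_1|\le Cn^{-1/2}\Gamma$.*

*Proof.* Let $\phi=\sum_j\phi_je^{ij\omega}$ be smooth, real and even. Expanding the Fejér kernel and using $e^{in\omega_k}=1$ gives
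$$
nM_k\{\phi\cos(n\,\cdot)\}=\sum_{j=1}^{2n-1}\{j\wedge(2n-j)\}\phi_j\cos j\omega_k.
$$
This differs by at most $\sum_{j>n}j|\phi_j|$ from $\chi(\omega_k)$, where $\chi(y)\triangleq\sum_{j\ge1}j\phi_j\cos jy$. For $y$ outside the support of $\phi$, Abel summation gives
$$
\chi(y)=-\frac1{8\pi}\int_{-\pi}^\pi\frac{\phi(\omega)}{\sin^2\{(\omega-y)/2\}}\,d\omega. \tag{18}
$$
We choose $\phi$ so that, with $w=\chi(0)$,
$$
\bigl|nM_k\{\phi\cos(n\,\cdot)\}-w\bigr|\le Cn^{1/2}|\omega_k|^s. \tag{19}
$$

Suppose first that $\beta>1$. The derivatives of $\sin^{-2}(\omega/2)$ are linearly independent on $(1,\pi)$, since they are meromorphic with poles of different orders at zero. By (18), there is a fixed smooth even $\phi$, supported in $1<|\omega|<\pi$, for which $\chi(y)=1+O(|y|^L)$. The tail sum is $O(n^{-L})$, so (19) holds.

Suppose next that $\beta=1$. On $[-\pi,\pi]$ take
$$
\phi(\omega)=-|\sin(\omega/2)|\{1-W(\omega/\theta)\}.
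$$
This function is smooth on the circle and $C$-Lipschitz. It satisfies $|\phi(\omega)|\le\theta^{-2|d|}|\omega|^s=e^2|\omega|^s$. By (18),
$$
w\ge(2\pi)^{-1}\log\{\pi/(2\theta)\}\ge cw_0.
$$
Also $|\phi_j|\le C\theta^{-3}j^{-4}$, so the left side of (19) is at most $C\theta^{-3}|\omega_k|$. Since $\theta\ge n^{-1/10}$ and $|\omega_k|\le n^{1/5}|\omega_k|^s$, (19) holds again.

Finally, put $e_k=w/n-M_k\{\phi\cos(n\,\cdot)\}$. Let $\zeta$ have mass $2\pi e_k/n$ at each $\omega_k$, $k\in\mathcal N$, and let $q_1=\mathcal E\zeta$. Since $F_n(\omega_j-\omega_k)=(n/2\pi)\mathbf 1_{j=k}$, we have $M_kq_1=e_k$. The bound on $q_1$ follows from Lemma 8 and (19), using $0<s\le L-2$ and
$$
|\omega_k|\le(|\omega|\vee n^{-1})\bigl(1+n\bigl||\omega|-|\omega_k|\bigr|\bigr).\qquad∎
$$

*Proof of the lower bounds.* Write $\delta=d'-d$ and assume $|\delta|\le\varepsilon\rho(d)$. We choose a large constant $K$ first and a small $\varepsilon$ afterwards. Constants multiplying a power of $\varepsilon$ may depend on $K$; the others do not. For $n\ge n_0$, we have $|d'|\le\Delta'$ and $n^{2|\delta|}\le3/2$. Put
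$$
\gamma\triangleq\min\{\beta/2,\ 1/4,\ (1-2\Delta)/2\}.
$$

**Step 1: the two cases.** In *Case A*, $|\delta|\le\varepsilon(K+1)r$. We set $t=\eta=0$. This case covers all of Theorem 4(b).

In *Case B*, $|\delta|>\varepsilon(K+1)r$. Then $\rho(d)>(K+1)r$, so $b(d)>Kr$, $\beta\ge1$ and $0<|d|<1/K$. If $\beta=1$, then $\lambda^{2d}>K$, and hence $d<-\log K/(2\log n)$. For large $K$, Lemma 9 therefore applies and $|d|\le\gamma/4$. Furthermore,
$$
|\delta|\le2\varepsilon\min\{b(d),r/|d|\},\qquad b(d)/|d|=w_0\lambda^{2d}/n\le n^{-4/5}\log n\le1.
$$
In particular $|\delta|\le|d|/2$. We set $t=\delta/d'$ and $\eta=t\lambda^{-2d}$. Then $|t|\le4\varepsilon$ and $|\eta|\le4\varepsilon w_0/n$.

**Step 2: changing the exponent.** In both cases let
$$
\Psi(v)\triangleq(1-t)e^{-2\delta v}+te^{2dv}-1,\qquad\sigma^2\triangleq(1-t)\lambda^{2\delta}\in[1/2,2].
$$
We claim that
$$
|\Psi(v)|\le C\varepsilon re^{\gamma|v|}\qquad(v\in\mathbb R). \tag{20}
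$$
In Case A this follows from $\Psi(v)=e^{-2\delta v}-1$. In Case B, the choice of $t$ gives $\Psi(0)=\Psi'(0)=0$. Moreover $|\Psi''(v)|\le C|d\delta|e^{2|dv|}$ and $|d\delta|\le2\varepsilon r$. This proves (20).

With $v=\log(|\omega|/\lambda)$, we have the identity $\sigma^2p_{d'}=p_d-\eta+p_d\Psi(v)$. Define
$$
h(\omega)\triangleq p_d(\omega)\Psi(v)\mathbf 1_{|\omega|\le\lambda}.
$$
Then $p_d-\eta+h$ equals $\sigma^2p_{d'}$ on $[-\lambda,\lambda]$. Outside this interval $p_d\asymp p_{d'}$. So (20) gives
$$
|p_d-\eta+h-\sigma^2p_{d'}|\le C\varepsilon|\omega|^\beta p_{d'}. \tag{21}
$$
It also gives $\int|h|\le C\varepsilon\lambda^{s+1}$ and $\int(h/p_d)^2\le C\varepsilon^2r^2\lambda$.

If $\lambda>1/n$, put $q=0$. If $\lambda=1/n$, put $q=-\mathcal E(h\,d\omega)$. In the latter case, $h+q$ has no Fourier coefficients of order $|l|\le n$, and Lemma 8 yields
$$
|q(\omega)|\le C\varepsilon n^{-s}\bigl\{n|\omega|\wedge(n|\omega|)^{-1}\bigr\}^L\le C\varepsilon\Gamma(\omega).
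$$
Hence $\int(q/p_d)^2\le C\varepsilon^2r^2\lambda$ as well. By (4),
$$
\|\Sigma_d(h+q)\|_2^2\le C\varepsilon^2N\lambda r^2=\begin{cases}C\varepsilon^2,&\lambda>1/n,\\ C\varepsilon^2gr^2,&\lambda=1/n.\end{cases} \tag{22}
$$

**Step 3: the two densities.** In Case A put $\alpha=0$ and $\varsigma=0$. In Case B take $\varsigma$ from Lemma 9 and put $\alpha=n\eta/(2w)$, so that $|\alpha|\le C\varepsilon$. Define
$$
f_0\triangleq p_d-\alpha\varsigma,\qquad f_1\triangleq p_d-\eta+h+q+\alpha\varsigma.
$$
We have $\Gamma(\omega)\le C|\omega|^\beta p_z(\omega)$ for both $z=d$ and $z=d'$. Together with (21), this shows that $f_0\in\mathcal F(d)$ and $f_1\in\mathcal F(d')$ when $\varepsilon$ is small. It also shows that $f_0/p_d$ and $f_1/p_{d'}$ take values in $[1/4,4]$.

Apply (3) with $\Delta'$ in place of $\Delta$, and note that $|\omega_k|^\delta\asymp1$. It follows that $\Sigma_d(f_0)$ and $\Sigma_d(f_1)$ satisfy the eigenvalue condition of Theorem 2, with $\kappa$ depending only on $\Delta$.

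**Step 4: conclusion in Case A.** Here $f_1-f_0=h+q$. If $\lambda>1/n$, then (7) and (22) give $\mathrm{TV}^2\le C\varepsilon^2$ for both $\bar I$ and $\bar J$.

If $\lambda=1/n$, the two processes have the same covariances within an epoch. The first sum in (8) therefore vanishes, and $\mathrm{TV}^2\le C\varepsilon^2ar^2$. This is at most $C\varepsilon^2$ for $\bar I$, where $a=1$. The same holds for $\bar J$, where $a=n-1$, provided $\beta\ge1/2$. This settles Case A and proves Theorem 4(b).

**Step 5: conclusion in Case B.** Write $R=R_\theta$. Since $R$ leaves $\bar I$ unchanged, we may apply (8) with $a=1$ to
$$
\Sigma_0=\Sigma_d(f_0),\qquad\Sigma_1=R\,\Sigma_d(f_1)R.
$$

Consider the means first. By Lemma 9, $2\alpha M_k\varsigma=\eta$, so $M_k(f_1-f_0)=M_k(h+q)$. This vanishes if $\lambda=1/n$. If $\lambda>1/n$, then $\mathbb E_1T_k-\mathbb E_0T_k$ is the trace of the $\nu_k\times\nu_k$ diagonal block of $\Sigma_d(h)$ at frequency $k$. By the Cauchy–Schwarz inequality and (22), in either situation,
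$$
g^{-1}\sum_k(\mathbb E_1T_k-\mathbb E_0T_k)^2\le C\varepsilon^2.
$$

For the covariances, write $\tilde\phi=\phi\cos(n\,\cdot)$. Then
$$
\begin{aligned}
\Sigma_1-\Sigma_0={}&\{R\Sigma_d(p_d)R-\Sigma_d(p_d)\}+\alpha\{R\Sigma_d(\tilde\phi)R+\Sigma_d(\tilde\phi)\}\\
&+R\Sigma_d(h+q)R-\eta R\Sigma_d(1)R+\alpha\{R\Sigma_d(q_1)R+\Sigma_d(q_1)\}.
\end{aligned}
$$
The squared Frobenius norms of these five terms, divided by $g$, are bounded as follows.

1. By (5), the first is at most $Cd^2\log(\pi/\theta)\le C|d|\le C/K$.
2. By (6), the second is at most $C\varepsilon^2$.
3. By (22), the third is at most $C\varepsilon^2$.
4. By (4) and $|d|\le1/10$, the fourth is at most $Cn\eta^2\le C\varepsilon^2(\log n)^2/n$.
5. By (4) and $|q_1|\le Cn^{-1/2}p_d$, the fifth is at most $C\varepsilon^2$.

Inequality (8) now gives $\mathrm{TV}^2\le C/K+C\varepsilon^2$. Choosing $K$ large and then $\varepsilon$ small makes this at most $1/4$. This proves Theorem 3(b). ∎

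The alternative $p_d+h$ with $t=0$ is the classical one for the complete sample (Giraitis et al., 1997; Soulier, 2009). The correction $q$, the choice $t=\delta/d'$ and the ripple $\varsigma$ account for the additional loss caused by averaging.
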